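\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Biased Mean Regression without a Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
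This paper determines how heavy the noise can be in \emph{biased mean regression}, the regression with the superexpectation error of Malandii and Uryasev. At zero bias it is Boscovich's eighteenth-century estimator. The fitted plane is tied to the sample mean, and the existing theory assumes at least a finite first moment.

We show that the slope survives the loss of that moment. For i.i.d.\ noise whose density has power tails of index $\gamma$, the slope is consistent \emph{if and only if} $\gamma>\sqrt3-1$. We find its limit law for every $\gamma<1$ and show that Cauchy noise still gives the rate $\sqrt n$. For every $\gamma>\sqrt3-1$, including the finite-variance range, an error of fixed size has probability asymptotic to an explicit constant times $n^{-(\gamma^2+2\gamma-2)/(\gamma+2)}$. We also find the exact consistency region when the tails are irregular, and the exact number of candidate regressors that sparse biased mean regression tolerates under infinite-mean noise.
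\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
\citet{MU} added the biased mean quadrangle to the Risk Quadrangle framework of \citet{RU}. Its statistic is $\E[Y]+x$, and its error defines biased mean regression (BMR), a linear program for finding the factors behind an excess $x$ over the mean. They recommend the zero-bias version for heavy-tailed data, on the ground that consistency needs only a first moment \citep[Section 4.2]{MU}.

In several of the natural applications, even that moment is in doubt. \citet{CW} collect the following published estimates of the tail index. An index below one means an infinite mean.
\begin{itemize}
\item \emph{Nuclear safety:} between $0.6$ and $0.7$ for accident losses.
\item \emph{Finance:} between $0.7$ and $1.2$ for operational losses.
\item \emph{Natural hazards:} about $0.85$ for wildfire suppression costs.
\end{itemize}
For such data the biased mean does not exist and the population error is infinite. The sample linear program can still be solved, and it returns a coefficient for each factor. We ask:
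\[
\textit{Does biased mean regression find the right coefficients when there is no mean?}
\]
Its two relatives suggest opposite answers. Like ordinary least squares (OLS), BMR ties the fitted plane to a sample mean that does not converge. Like quantile regression \citep{KB78}, it tilts the plane according to the signs of the residuals.

The answer is yes, down to the tail index $\sqrt3-1\approx0.732$ and no further. An informal count explains the number. For a tail index $\gamma<1$, the sample mean puts the plane at a height $m$ of order $n^{1/\gamma-1}$. About $nm^{-\gamma}=n^{\gamma}$ observations lie beyond it, at distances of order $m$. They fix the slope to within
\[
n^{1/\gamma-1}/\sqrt{n^\gamma}=n^{-(\gamma^2+2\gamma-2)/(2\gamma)},
\]
and $\sqrt3-1$ is the positive root of $\gamma^2+2\gamma-2$.

\paragraph{Asymptotic Theory Basics.}
The closest earlier results are the following.
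\begin{enumerate}
\item For $x=0$, BMR minimizes the sum of absolute residuals among planes whose residuals sum to zero \citep[Section 4]{MU}. This is the estimator proposed by Boscovich in 1757. \citet{KB85} proved its asymptotic normality for noise of finite variance.
\item \citet{Seg} found stable limits for the mean absolute deviation about the mean when the tail index is in $(1,2)$. \citet{Kra} studied sample average approximations under absolute semideviations. Both assume a finite mean.
\item \citet[Theorem 4.1]{MU} identify a BMR solution with a regression quantile at a suitable level. \citet[Theorem 5.1]{Che} proved that regression quantiles are asymptotically normal at nonrandom levels $\alpha_n\to0$ with $n\alpha_n\to\infty$. The scale in our count agrees with his. His theorem does not apply here, since the level chosen by BMR depends on the same data and stays random in the limit.
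\end{enumerate}
We know of no earlier result on this estimator when the mean is infinite, or on its exact deviation probabilities.

\paragraph{Contributions.}
We work in the linear model with noise independent of the regressors, as in \citep[Theorem 4.3]{MU}. All results hold for every fixed bias $x$.
\begin{enumerate}
\item \emph{Critical tail index.} Under power tails the slope is consistent exactly when $\gamma>\sqrt3-1$. It has a nondegenerate limit at the critical index and diverges below it (Theorem~\ref{th:limit}).
\item \emph{Exact failure probability.} The same quadratic polynomial governs the probability of a fixed error for every $\gamma>\sqrt3-1$ (Theorem~\ref{th:fail}). This separates BMR from OLS even when the variance is finite.
\item \emph{Consistency region.} Given only an upper bound on the tails and a lower bound on the density, we find the exact condition that guarantees consistency (Theorem~\ref{th:region}). No moment of order below one suffices by itself.
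\item \emph{Sparse regression.} For $\sqrt3-1<\gamma<1$ and $d$ Gaussian regressors, support recovery succeeds with probability tending to one exactly when $\log d=o(n^{(\gamma^2+2\gamma-2)/\gamma})$. At the critical scale the limiting probability is given by a stable law (Theorem~\ref{th:sparse}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:back} sets up the model and recalls known tools. Section~\ref{sec:cond} analyzes BMR given the order statistics of the noise. Section~\ref{sec:main} proves the four main theorems. Section~\ref{sec:case} evaluates them for Cauchy and Student noise, and Section~\ref{sec:concl} gives a summary.

\section{Mathematical Background}\label{sec:back}

This section defines the estimator and lists the standard facts used later. The letters $c,C$ without subscripts denote positive constants that do not depend on $n$ and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\br t:=1+|t|$, and $\Rightarrow$ for convergence in distribution. A sequence is \emph{negligible} if it is $O(n^{-q})$ for every $q$.

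\subsection{Superexpectation Error and the Linear Model}

\begin{Def}[Superexpectation error and deviation]
For $x\in\R$ and an integrable $X$,
\[
\mathcal E_x(X):=\max\{\E[X_-]-x_+,\ \E[X_+]-x_-\},\qquad
\mathcal D_x(X):=\E\big[(X-\E[X]-x)_+\big]-x_- .
\]
\end{Def}

By \citep[Proposition 3.1]{MU}, $\min_{t}\mathcal E_x(X-t)=\mathcal D_x(X)$, and $t=\E[X]+x$ attains the minimum. Consider the model
\[
y_i=c_0^*+\bc^{*\top}\bx_i+\eps_i,\qquad i=1,\dots,n,
\]
where $\bx_i\in\R^d$ and the $\eps_i$ are independent copies of a variable $\eps$ with distribution function $F$ and density $p$. The BMR estimate $(\hat c_0,\hat\bc_n)$ is any measurably chosen minimizer of $\mathcal E_x$ evaluated at the empirical law of the residuals $y_i-c_0-\bc^\top\bx_i$. Minimizing first over $c_0$ shows that the slope $\hat\bc_n$ minimizes
\begin{equation}\label{eq:obj}
\sum_{i=1}^n\big(e_i-(\bc-\bc^*)^\top(\bx_i-\bar\bx)\big)_+,
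\qquad e_i:=\eps_i-m_n,\quad m_n:=\frac1n\sum_{i=1}^n\eps_i+x .
\end{equation}

\begin{Def}[Regular design]
Let $\Sigma_n:=\frac1n\sum_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top$, $\bv_i:=\Sigma_n^{-1/2}(\bx_i-\bar\bx)$ and $B_n:=\max_i|\bv_i|$. A nonrandom design in fixed dimension $d$ is \emph{regular} if $\Sigma_n$ has a positive definite limit and $B_n=n^{o(1)}$.
\end{Def}

The design is assumed regular except in Subsection~\ref{sec:sparse}. An i.i.d.\ sequence of regressors with all moments finite and a nonsingular covariance is almost surely regular. We have $\sum_i\bv_i=0$ and $\frac1n\sum_i\bv_i\bv_i^\top=I_d$. The standardized slope error
\[
\hat\bu_n:=\Sigma_n^{1/2}(\hat\bc_n-\bc^*)\quad\text{minimizes}\quad L(\bu):=\sum_{i=1}^n(e_i-\bu^\top\bv_i)_+ .
\]

\begin{Def}[Power tails]
The noise has \emph{power tails of index} $\gamma>0$ if $p$ is continuous and positive and $p(\pm t)\sim\gamma A_\pm t^{-1-\gamma}$ as $t\to\infty$, where $A_\pm>0$.
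\end{Def}

Student laws and symmetric non-Gaussian stable laws are examples. Put
\[
V(t):=F(t)(1-F(t)),\qquad \sigma(t):=\frac{\sqrt{V(t)}}{p(t)},\qquad
\omega(t):=\frac{|t|^{1+\gamma/2}}{\gamma\sqrt{A_{\operatorname{sgn}t}}} .
\]
Power tails imply
\begin{equation}\label{eq:tails}
p(t)\asymp\br t^{-1-\gamma},\qquad V(t)\asymp\br t^{-\gamma},\qquad \sigma(t)\sim\omega(t)\ \text{ as }|t|\to\infty .
\end{equation}
They also imply that $p(t+w)/p(t)\to1$ as $|w|/\br t\to0$, uniformly in $t\in\R$.

\subsection{Permutation Sums, Convexity, and Heavy-Tailed Samples}

\begin{Th}[Permutation Sums]\label{th:perm}
\leavevmode
\begin{itemize}
\item[(a)] \citep[Proposition 1.1]{Cha} Let $a_{ij}\in[0,b]$ and $T=\sum_ia_{i\pi(i)}$ for a uniformly random permutation $\pi$. Then, for $t>0$,
\[
\P(|T-\E T|\ge t)\le2\exp\Big(-\frac{t^2}{b(4\E T+2t)}\Big).
\]
\item[(b)] \citep{Hoe,Haj} Let $\sum_ia_i=0$, $\sum_ia_i^2=n$ and $|a_i|\le B$. Let $T$ be the sum of the $a_i$ over a uniformly random subset of $\{1,\dots,n\}$ of size $N$, and put $K=N(n-N)/n$. Then, for $t>0$,
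\[
\P(|T|\ge t)\le2\exp\Big(-\frac{t^2}{4K+Bt}\Big).
\]
Moreover, $T/\sqrt K\Rightarrow\mathcal N(0,1)$ along any sequence with $B/\sqrt K\to0$.
\end{itemize}
\end{Th}

The bound in (b) is Bernstein's inequality, which holds without replacement by \citep[Theorem 4]{Hoe}. It is applied to the smaller of the subset and its complement, whose size is at most $2K$.

\begin{Th}[Convexity Lemma]\label{th:cvx}
\citep[Basic Corollary]{HP} Suppose convex random functions on $\R^d$ satisfy $\Lambda_n(\bz)=\frac12|\bz|^2-\mathbf U_n^\top\bz+o_p(1)$ for each $\bz$, with $\mathbf U_n$ bounded in probability. Then their minimizers equal $\mathbf U_n+o_p(1)$.
\end{Th}

The next two facts are classical; see \citet{DDS} for much more general forms of the second. We prove the versions we need. Put $\ell_n:=\log^3n$, and let $\Omega_n$ be the event that
\[
\big|\#\{i:\eps_i\in I\}-n\P(\eps\in I)\big|\le\frac{n\P(\eps\in I)}{\log n}+\ell_n\quad\text{for every interval }I\subseteq\R .
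\]
Put $\Omega_n(a):=\Omega_n\cap\{|m_n|\le n^a\}$.

\begin{Prop}[Typical Samples]\label{prop:typ}
The probability $\P(\Omega_n^c)$ is negligible. If $\P(|\eps|>t)=O(t^{-\gamma})$ and $a>(1/\gamma-1)_+$, then almost surely $m_n=o(n^a)$ and $\Omega_n(a)$ occurs for all large $n$.
\end{Prop}
\begin{proof}
Cut the line into $n$ intervals of probability $1/n$. The count in a union of consecutive cells is binomial, with mean $\mu$, say. By Bernstein's inequality it deviates from $\mu$ by more than $\mu/\log n+\ell_n/2$ with probability at most $2\exp(-c\log^2n)$. There are at most $n^2$ such unions. Every interval lies between two of them, the smaller possibly empty, whose mean counts differ from its own by at most $2$. This proves the first claim.

For the second, $\E|\eps|^{1/(1+a)}<\infty$, so the Marcinkiewicz--Zygmund strong law gives $m_n=o(n^a)$. The Borel--Cantelli lemma handles $\Omega_n$.
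\end{proof}

\begin{Prop}[One Big Jump]\label{prop:jump}
Assume power tails and let $a>(1/\gamma-1)_+$. Then $\P(\pm m_n>t)\sim A_\pm n^{1-\gamma}t^{-\gamma}$, uniformly in $t\ge n^a$.
\end{Prop}
\begin{proof}
Put $y=nt$ and $q=ny^{-\gamma}$. For some $\eta>0$, both $q$ and $n/y$ are at most $y^{-\eta}$. Fix $0<\zeta<\min\{1,\eta/(2\gamma)\}$ and call $\eps_i$ large if $|\eps_i|>y^{1-\zeta}$. Two or more large values occur with probability $O(q^2y^{2\gamma\zeta})=o(q)$.

The sum of the remaining $|\eps_i|$ has mean $O(n\log y+ny^{1-\gamma})=o(y)$. By Bernstein's inequality it exceeds $\delta y$, for a fixed small $\delta>0$, with probability at most $\exp(-cy^\zeta)=o(q)$. Also $nx=o(y)$. Outside these two events,
\[
\{\max_i\eps_i>(1+2\delta)y\}\subseteq\{m_n>t\}\subseteq\{\max_i\eps_i>(1-2\delta)y\}.
\]
The outer events have probabilities $(1+o(1))A_+q(1\pm2\delta)^{-\gamma}$. Let $\delta\to0$. The left tail is treated in the same way.
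\end{proof}

\section{Biased Mean Regression Given the Order Statistics}\label{sec:cond}

This section removes the dependence between the height $m_n$ and the noise. We use the classical device of permutation tests and condition on the $\sigma$-field $\mathcal G_n$ generated by the order statistics of $\eps_1,\dots,\eps_n$. Write $\P^*$ and $\E^*$ for the conditional probability and expectation. Under $\P^*$ the $e_i$ are a uniformly random permutation of fixed numbers. The event $\Omega_n$, the height $m_n$ and the counts
\[
N:=\#\{i:e_i>0\},\qquad K:=\frac{N(n-N)}n,\qquad H(w):=\#\{i:e_i\le w\}-\#\{i:e_i\le0\}
\]
are all determined by $\mathcal G_n$.

Let $\psi(e,w):=\int_0^w(\ind\{e\le t\}-\ind\{e\le0\})\,dt$. This function is convex and $1$-Lipschitz in $w$, and $0\le\psi(e,w)\le|w|\ind\{|e|\le|w|\}$. The identity of \citet{Kni} gives
\begin{equation}\label{eq:knight}
L(\bu)-L(0)=-\bu^\top\bG+R(\bu),\qquad
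\bG:=\sum_{i:\,e_i>0}\bv_i,\qquad R(\bu):=\sum_i\psi(e_i,\bu^\top\bv_i).
\end{equation}
Theorem~\ref{th:perm}(b) applies to the projection of $\bG$ on any unit vector. For $\mathcal G_n$-measurable numbers $w_i$,
\begin{equation}\label{eq:mean}
\E^*\sum_i\psi(e_i,w_i)=\frac1n\sum_i\int_0^{w_i}H(w)\,dw .
\end{equation}

\begin{Prop}[Finite-Sample Bound]\label{prop:bound}
Let $h,r>0$ and $0\le\ell\le hr/16$ be $\mathcal G_n$-measurable. If $|H(w)|\ge h|w|-\ell$ for $|w|\le B_nr$, then
\[
\P^*(|\hat\bu_n|\ge r)\le C\exp\Big(-c\min\Big\{\frac{h^2r^2}{K},\frac{hr}{B_n}\Big\}\Big),
\]
where $c,C$ depend only on $d$.
\end{Prop}
\begin{proof}
Cover the sphere $|\bu|=r$ by at most $C$ balls of radius $r/(2\sqrt d)$ centered on it. For a center $\bu'$, define
\[
w_i:=\operatorname{sgn}(\bu'^\top\bv_i)\Big(|\bu'^\top\bv_i|-\frac{r|\bv_i|}{2\sqrt d}\Big)_+ .
\]
For every $\bu$ in that ball, $w_i$ lies between $0$ and $\bu^\top\bv_i$. Hence $R(\bu)\ge T:=\sum_i\psi(e_i,w_i)$.

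Since $\frac1n\sum_i|\bv_i|^2=d$, the triangle inequality puts $(\frac1n\sum_iw_i^2)^{1/2}$ in $[r/2,r]$. By \eqref{eq:mean},
\[
\E^*T\ge hr^2/8-\ell r\ge hr^2/16 .
\]
The summands of $T$ lie in $[0,B_nr]$, so Theorem~\ref{th:perm}(a) with $t=\E^*T/2$ gives
\[
\P^*(T\le hr^2/32)\le2\exp\big(-hr/(320B_n)\big).
\]
Theorem~\ref{th:perm}(b), applied to each coordinate, bounds $\P^*(|\bG|>hr/32)$ by an expression of the stated form. Outside these finitely many events, \eqref{eq:knight} gives $L(\bu)>L(0)$ on the whole sphere. By convexity, every minimizer lies strictly inside it.
\end{proof}

For the rest of this section assume power tails, and put
\[
h_n:=np(m_n),\qquad s_n:=\sigma(m_n)/\sqrt n .
\]
A limit holds \emph{uniformly on} $\Omega_n(a)$ if it holds along every sequence of order statistics taken from these events.

Let $0<a<1/\gamma$. On $\Omega_n(a)$, \eqref{eq:tails} gives $nV(m_n)\ge cn^{1-a\gamma}$, which is much larger than $\ell_n$. Apply the definition of $\Omega_n$ to the two half-lines at $m_n$ and to short intervals ending at $m_n$. Uniformly on $\Omega_n(a)$, and for any nonrandom $\eta_n\to0$, we obtain
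\begin{gather}
K\sim nV(m_n)=(h_ns_n)^2\ge cn^{1-a\gamma},\qquad s_n\asymp\br{m_n}/\sqrt K,\label{eq:K}\\
|H(w)-h_nw|\le o(1)\,h_n|w|+\ell_n\qquad\text{for }|w|\le\eta_n\br{m_n}.\label{eq:H}
\end{gather}
These estimates do not involve the design.

\begin{Prop}[Conditional Normality]\label{prop:clt}
Assume power tails and let $0<a<1/\gamma$. Uniformly on $\Omega_n(a)$:
\begin{itemize}
\item[(i)] the law of $\hat\bu_n/s_n$ under $\P^*$ converges to $\mathcal N(0,I_d)$;
\item[(ii)] for large $n$ and all $z\ge0$, $\ \P^*(|\hat\bu_n|\ge zs_n)\le C\exp(-c\min\{z,\log n\}^2)$.
\end{itemize}
\end{Prop}
\begin{proof}
By \eqref{eq:K}, both $B_n\log n$ and $\ell_n$ are $o(\sqrt K)$. In particular, \eqref{eq:H} covers the range $|w|\le B_ns_n\log n$.

\underline{\emph{Proof of (i)}}. Fix $\bz\in\R^d$. By \eqref{eq:mean} and \eqref{eq:H},
\[
\E^*R(s_n\bz)=(1+o(1))\tfrac12h_ns_n^2|\bz|^2+O(\ell_ns_n)=h_ns_n^2\big(\tfrac12|\bz|^2+o(1)\big).
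\]
Each summand of $R(s_n\bz)$ is at most $B_ns_n|\bz|=o(h_ns_n^2)$. Theorem~\ref{th:perm}(a) and \eqref{eq:knight} therefore give
\[
\frac{L(s_n\bz)-L(0)}{h_ns_n^2}=\tfrac12|\bz|^2-\bz^\top\frac{\bG}{h_ns_n}+o_p(1).
\]
By Theorem~\ref{th:perm}(b) and the Cram\'er--Wold device, $\bG/(h_ns_n)\Rightarrow\mathcal N(0,I_d)$. Now apply Theorem~\ref{th:cvx}.

\underline{\emph{Proof of (ii)}}. It is enough to treat $1\le z\le\log n$. Use Proposition~\ref{prop:bound} with $h=h_n/2$, $r=zs_n$ and $\ell=\ell_n$. Its hypotheses hold by \eqref{eq:H}, because $hr\sim z\sqrt K/2$. The minimum in the exponent is at least $c\min\{z^2,z\sqrt K/B_n\}=cz^2$.
\end{proof}

\section{Biased Mean Regression under Heavy Tails}\label{sec:main}

This section averages the conditional results over the height $m_n$. Define
\[
\rho:=\frac{\gamma^2+2\gamma-2}{2\gamma},\qquad \kappa:=\frac{\gamma^2+2\gamma-2}{\gamma+2}.
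\]
Both exponents have the sign of $\gamma-(\sqrt3-1)$.

\subsection{Limit Laws and the Critical Tail Index}

For power tails with $\gamma<1$, the stable limit theorem gives $n^{1-1/\gamma}m_n\Rightarrow S$, where
\[
\log\E e^{\mathrm itS}=-\Gamma(1-\gamma)\big(A_+(-\mathrm it)^\gamma+A_-(\mathrm it)^\gamma\big).
\]
For $\gamma=1$ and symmetric noise it gives $m_n\Rightarrow S+x$, where $S$ is centered Cauchy with scale $\pi A_+$. In both cases $S$ has a density. Let $\bW\sim\mathcal N(0,I_d)$ be independent of $S$.

\begin{Th}[Critical Tail Index]\label{th:limit}
Assume a regular design and power tails of index $\gamma$.
\begin{itemize}
\item[(i)] If $\gamma>1$, then $\sqrt n\,\hat\bu_n\Rightarrow\sigma(\E[\eps]+x)\bW$.
\item[(ii)] If $\gamma=1$, then $\hat\bu_n=O_p(n^{-1/2+\eta})$ for every $\eta>0$. If the noise is also symmetric, then $\sqrt n\,\hat\bu_n\Rightarrow\sigma(S+x)\bW$.
\item[(iii)] If $\gamma<1$, then $n^{\rho}\,\hat\bu_n\Rightarrow\omega(S)\bW$.
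\end{itemize}
Hence $\hat\bc_n\to\bc^*$ in probability if and only if $\gamma>\sqrt3-1$. At $\gamma=\sqrt3-1$ the slope has a nondegenerate limit law. For $\gamma<\sqrt3-1$, $|\hat\bc_n|\to\infty$ in probability.
\end{Th}
\begin{proof}
Choose $a$ with $(1/\gamma-1)_+<a<1/\gamma$. By Propositions~\ref{prop:typ} and~\ref{prop:clt}(i), $\E^*\varphi(\hat\bu_n/s_n)\to\E\varphi(\bW)$ almost surely for every bounded continuous $\varphi$. Thus $\hat\bu_n/s_n$ converges jointly with any $\mathcal G_n$-measurable sequence that converges in distribution, and the two limits are independent. It remains to find the behavior of $s_n$.

For $\gamma>1$, the law of large numbers gives $\sqrt n\,s_n\to\sigma(\E[\eps]+x)$. For $\gamma=1$, we have $\sqrt n\,s_n\le C\br{m_n}^{3/2}=o(n^\eta)$ almost surely, and $\sqrt n\,s_n\Rightarrow\sigma(S+x)$ in the symmetric case.

For $\gamma<1$, $|m_n|\to\infty$ in probability, so $\sigma(m_n)/\omega(m_n)\to1$ in probability. The function $\omega$ is positively homogeneous of degree $1+\gamma/2$, and
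\[
(1/\gamma-1)(1+\gamma/2)-1/2=-\rho .
\]
Hence $n^\rho s_n\Rightarrow\omega(S)$. The final assertions follow because $\omega(S)\bW$ has no atoms.
\end{proof}

Part (i) extends the limit of \citet{KB85} and is included for comparison. The limit in (iii) does not depend on the bias $x$.

\begin{rem}[One-Sided Noise and Larger Leverage]
Part (iii) rests only on Proposition~\ref{prop:clt}(i). That proof uses the density near $m_n$ and the relation $B_n+\ell_n=o(\sqrt K)$, where $K$ has exact order $n^\gamma$ in probability. So (iii) also holds for nonnegative noise with $p(t)\sim\gamma A_+t^{-1-\gamma}$, such as Pareto losses, with $A_-=0$ and $S>0$. The design needs only $B_n=o(n^{\gamma/2})$, which i.i.d.\ regressors with a finite moment of order $2/\gamma$ satisfy almost surely.
\end{rem}

\subsection{Failure Probability}

Above the critical index, an error of fixed size is rare. It arises when one observation carries $m_n$ to a height of order $n^{1/(\gamma+2)}$, at which $s_n$ is of order one.

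\begin{Th}[Exact Failure Probability]\label{th:fail}
Assume a regular design and power tails of any index $\gamma>\sqrt3-1$. Put $\beta:=2\gamma/(\gamma+2)$. For every $\delta>0$,
\[
\lim_{n\to\infty}n^{\kappa}\,\P(|\hat\bu_n|>\delta)
=\Big(A_+^{2/(\gamma+2)}+A_-^{2/(\gamma+2)}\Big)\frac{\E|\bW|^{\beta}}{(\gamma\delta)^{\beta}} .
\]
\end{Th}
\begin{proof}
Put $t_n:=n^{1/(\gamma+2)}$ and $\tilde m_n:=m_n/t_n$. The condition $\gamma>\sqrt3-1$ is equivalent to $1/(\gamma+2)>(1/\gamma-1)_+$. Choose $\eta>0$ smaller than the difference of the two sides. Since $n^{1-\gamma}t_n^{-\gamma}=n^{-\kappa}$, Proposition~\ref{prop:jump} gives
\begin{equation}\label{eq:vague}
n^\kappa\,\P(\pm\tilde m_n>y)\sim A_\pm y^{-\gamma}\qquad\text{uniformly in }y\ge n^{-\eta}.
\end{equation}
Let $\mu$ be the measure on $\R\setminus\{0\}$ with these tails. We may discard the negligible event $\Omega_n^c$. Take $a\in(1/(\gamma+2),1/\gamma)$, fix $M>2$, and split $n^\kappa\P(|\hat\bu_n|>\delta)$ into three parts.

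\emph{The range $|\tilde m_n|>M$.} By \eqref{eq:vague}, this part is at most $CM^{-\gamma}$.

\emph{The range $1/M\le|\tilde m_n|\le M$.} Here $s_n\sim\omega(\tilde m_n)$ uniformly, because $t_n^{1+\gamma/2}=\sqrt n$. By Proposition~\ref{prop:clt}(i), uniformly in this range,
\[
\P^*(|\hat\bu_n|>\delta)=g(\tilde m_n)+o(1),\qquad g(y):=\P(\omega(y)|\bW|>\delta).
\]
The function $g$ is continuous, so by \eqref{eq:vague} this part converges to $\int_{1/M\le|y|\le M}g\,d\mu$.

\emph{The range $|\tilde m_n|<1/M$.} Suppose $|\tilde m_n|\le y$ with $n^{-\eta}\le y\le1$. Then $\br{m_n}\le2t_ny$, so $s_n\le Cy$. By Proposition~\ref{prop:clt}(ii),
\[
\P^*(|\hat\bu_n|>\delta)\le C\exp(-c/y^2)+C\exp(-c\log^2n).
\]
The last term is negligible, and so is the contribution of $|\tilde m_n|\le n^{-\eta}$. Divide the remaining range into the shells $2^{-j-1}<|\tilde m_n|\le2^{-j}$. By \eqref{eq:vague}, this part is at most
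\[
C\sum_{j:\,2^j\ge M/2}2^{j\gamma}\exp(-c4^j)+o(1),
\]
with $c,C$ independent of $M$.

Letting $n\to\infty$ and then $M\to\infty$ shows that the limit is $\int g\,d\mu$. For $\pm y>0$, the inequality $\omega(y)|\bW|>\delta$ reads $|y|>(\gamma\delta\sqrt{A_\pm}/|\bW|)^{2/(\gamma+2)}$. By Fubini's theorem,
\[
\int g\,d\mu=\sum_\pm A_\pm\big(\gamma\delta\sqrt{A_\pm}\big)^{-\beta}\,\E|\bW|^\beta .
\]
Since $1-\beta/2=2/(\gamma+2)$, this is the stated constant.
\end{proof}

\subsection{Irregular Tails}

For $\gamma<1$ the slope is consistent because the noise that displaces the plane also supplies observations near its new position. We now determine how many are needed.

\begin{Def}[Tail class]
For $0<\gamma<1$ and $\theta\ge\gamma$, let $\mathcal P(\gamma,\theta)$ be the class of noise laws with a density $p$ such that
\[
\P(|\eps|>t)=O(t^{-\gamma})\qquad\text{and}\qquad\inf_t\br t^{1+\theta}p(t)>0 .
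\]
\end{Def}

\begin{Th}[Consistency Region]\label{th:region}
Fix a regular design and consider the condition
\begin{equation}\label{eq:region}
(1-\gamma)(2+2\theta-\gamma)<\gamma .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:region} holds, then $\hat\bc_n\to\bc^*$ almost surely for every law in $\mathcal P(\gamma,\theta)$.
\item[(ii)] Otherwise, for some law in $\mathcal P(\gamma,\theta)$, $\hat\bc_n$ does not converge to $\bc^*$ in probability.
\end{itemize}
\end{Th}
\begin{proof}
\underline{\emph{Proof of (i)}}. By \eqref{eq:region} there is $a>1/\gamma-1$ with $a(2+2\theta-\gamma)<1$. In particular $a\gamma<1$. On $\Omega_n(a)$, for large $n$,
\[
K\le\min\{N,n-N\}\le Cn\br{m_n}^{-\gamma},
\]
and $|H(w)|\ge h|w|-\ell_n$ for $|w|\le1$, where $h:=cn\br{m_n}^{-1-\theta}$. Both $h$ and $h^2/K$ are at least $cn\br{m_n}^{-(2+2\theta-\gamma)}$, which exceeds a fixed positive power of $n$.

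Apply Proposition~\ref{prop:bound} with $r=1/(B_n\log n)$, so that $r\to0$ and $r=n^{-o(1)}$. It shows that $\P(\{|\hat\bu_n|\ge r\}\cap\Omega_n(a))$ is negligible. The Borel--Cantelli lemma and Proposition~\ref{prop:typ} finish the proof.

\underline{\emph{Proof of (ii)}}. For $\theta=\gamma$, condition \eqref{eq:region} reads $\gamma>\sqrt3-1$, and Theorem~\ref{th:limit} applies to Student noise. So let $\theta>\gamma$.

For integers $n_j$, put $T_j:=n_j^{1/\gamma}$ and $b_j:=T_j/n_j$. Choose the $n_j$ to grow so fast that each term of $b_1,T_1,b_2,T_2,\dots$ is at least twice the previous one, $b_{j+1}/T_j\to\infty$, and $\sum_j(b_j^{-\gamma}+T_j^{-\gamma})<1$. Define the noise as a mixture. For each $j$, spread mass $b_j^{-\gamma}$ uniformly on $[5b_j,6b_j]$ and mass $T_j^{-\gamma}=1/n_j$ uniformly on $[T_j,2T_j]$. Give the remaining mass to the Student law with $\theta$ degrees of freedom. Summing a geometric series shows that this law belongs to $\mathcal P(\gamma,\theta)$.

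Take $n=n_j$. With probability tending to $e^{-1}$, exactly one observation comes from the component on $[T_j,2T_j]$ and none comes from a later component. The earlier uniform components contribute a sum with mean $O(nb_j^{1-\gamma})=o(T_j)$. The Student component contributes $o_p(T_j)$, by the Marcinkiewicz--Zygmund law. Hence the event
\[
\Omega_n':=\Omega_n\cap\{b_j/2\le m_n\le3b_j\}\in\mathcal G_n
\]
has probability at least $e^{-1}-o(1)$.

On $\Omega_n'$ we have $K\asymp nb_j^{-\gamma}=n^\gamma$. The failure of \eqref{eq:region} means that $nb_j^{-(2+2\theta-\gamma)}\le1$, and so $nb_j^{-1-\theta}\le C\sqrt K$. For large $j$, only the Student component has mass in $[b_j/4,4b_j]$, and $B_n<b_j/4$. Therefore
\begin{equation}\label{eq:gap}
\#\{i:|e_i|\le w\}\le C\sqrt K\,w+\ell_n\qquad\text{for }0\le w\le B_n .
\end{equation}

Let $0<\delta\le1$. Optimality and \eqref{eq:knight} give $\bG\in\partial R(\hat\bu_n)$. If $|\hat\bu_n|\le\delta$, this implies
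\[
|\bG|\le Q:=\sum_i|\bv_i|\,\ind\{|e_i|\le\delta|\bv_i|\}.
\]
By \eqref{eq:gap}, $\E^*Q\le C\delta d\sqrt K+\ell_n\sqrt d$. Theorem~\ref{th:perm}(b) and Markov's inequality now give, on $\Omega_n'$,
\[
\P^*(|\hat\bu_n|>\delta)\ge\P^*(|\bG|>\sqrt K)-\P^*(Q>\sqrt K)\ge\P(|\bW|>1)-C\delta-o(1).
\]
For small $\delta$ the right-hand side stays away from zero, so the slope is inconsistent.
\end{proof}

\begin{Cor}[Strong Consistency and Moment Conditions]
Under power tails of index $\gamma>\sqrt3-1$, the slope is almost surely consistent. On the other hand, for every $0<q<1$ there is a noise law with a positive density and $\E|\eps|^q<\infty$ for which the slope is inconsistent.
\end{Cor}
\begin{proof}
A law with power tails lies in $\mathcal P(\gamma,\gamma)$ if $\gamma<1$. If $\gamma\ge1$, it lies in $\mathcal P(\gamma',\gamma)$ for every $\gamma'<1$, and \eqref{eq:region} holds for $\gamma'$ near $1$. For the second claim, take $\gamma\in(q,1)$ and $\theta$ so large that \eqref{eq:region} fails.
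\end{proof}

\begin{rem}[A Single Outlier]
Tolerance of heavy tails does not protect the slope from an isolated outlier. Fix the sample and send one response $y_i$ with $\bv_i\ne0$ to $+\infty$. Then $e_i\to+\infty$ and every other $e_j\to-\infty$. On the ball $|\bu|<\min_j|e_j|/B_n$ the function $L$ is affine with gradient $-\bv_i\ne0$. Hence $|\hat\bc_n|\to\infty$.
\end{rem}

\subsection{Sparse Regression}\label{sec:sparse}

\citet[Section 4.3]{MU} propose minimizing the superexpectation error subject to $\|\bc\|_0\le k$, which is a mixed-integer linear program. In this subsection $\hat\bc_n$ denotes the slope of any solution of that problem.

\begin{Th}[Support Recovery]\label{th:sparse}
Let the $\bx_i$ be i.i.d.\ $\mathcal N(0,I_d)$ and independent of the noise, with $d=d_n\ge2k$. Let $\bc^*$ have exactly $k\ge1$ nonzero entries, whose number and values do not depend on $n$, and let $b$ be their smallest absolute value. Assume power tails with $\sqrt3-1<\gamma<1$. If $n^{-2\rho}\log d\to\lambda\in[0,\infty]$, then
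\[
\P(\operatorname{supp}\hat\bc_n=\operatorname{supp}\bc^*)\longrightarrow\P\big(2\lambda\,\omega(S)^2<b^2\big).
\]
The limit is $1$ for $\lambda=0$, is $0$ for $\lambda=\infty$, and lies strictly between them otherwise.
\end{Th}
\begin{proof}
We use \eqref{eq:obj} and \eqref{eq:knight} with $\bu=\bc-\bc^*$ and $\bv_i=\bx_i-\bar\bx$. Every feasible $\bu$ has at most $2k$ nonzero entries. In this proof $\P^*$ is conditional on all the $\eps_i$. Assume first that $\lambda<\infty$.

After discarding an event of arbitrarily small probability, we may assume that $\Omega_n$ occurs and $|m_n|\asymp n^{1/\gamma-1}$. Then $s_n\asymp n^{-\rho}$ and $h_n\asymp n^{2\rho+1/\gamma-1}$. Thus $\log d+\ell_n=o(h_n)$, and $h_n\le n$. Use \eqref{eq:H} for $|w|\le\log n$ and $|H|\le n$ otherwise. This gives
\begin{equation}\label{eq:Hsparse}
H(w)/h_n\to w\quad\text{and}\quad|H(w)|\le Ch_ne^{|w|}\qquad\text{for all }w\in\R .
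\end{equation}

\emph{Step 1: concentration at one point.} Fix a value of $|\bu|$; the conditional law of $R(\bu)$ depends on $\bu$ only through it. The variables $g_i:=\bu^\top\bx_i$ are i.i.d.\ $\mathcal N(0,|\bu|^2)$. By \eqref{eq:Hsparse} and dominated convergence,
\[
\E^*\sum_i\psi(e_i,g_i)=\E^*\int_0^{g_1}H(w)\,dw=h_n\big(\tfrac12|\bu|^2+o(1)\big).
\]
Put $I_i:=\ind\{|e_i|\le|g_i|+1\}$ and $\chi_i:=(1+|g_i|)I_i$. Both $\psi(e_i,g_i)$ and $I_i$ lie in $[0,\chi_i]$. By \eqref{eq:Hsparse},
\[
\sum_i\E^*\big[\chi_i^2e^{\chi_i}\big]\le Ch_n\,\E\big[(1+|g_1|)^2e^{2|g_1|}\big]\le Ch_n .
\]
In particular $\E^*\sum_iI_i\le Ch_n$. Since $e^y\le1+y+y^2e^{|y|}$, the centered versions of $\sum_i\psi(e_i,g_i)$ and $\sum_iI_i$ have logarithmic moment generating functions at most $Ch_nt^2$ for $|t|\le1$. So, for fixed $\eta\in(0,1)$, each sum deviates from its mean by more than $\eta h_n$ with probability at most $2e^{-ch_n}$.

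The average $\bar g$ satisfies $|\bar g|\le\eta$ except with probability $2e^{-cn}$. In that case
\[
\Big|R(\bu)-\sum_i\psi(e_i,g_i)\Big|\le\eta\sum_iI_i .
\]
As $\eta$ is arbitrary, we conclude that for every $\eta>0$ and all large $n$,
\begin{equation}\label{eq:point}
\P^*\big(\big|R(\bu)/h_n-\tfrac12|\bu|^2\big|>\eta\big)\le Ce^{-ch_n}.
\end{equation}

\emph{Step 2: uniformity.} Finite convex functions on $\R^{2k}$ that converge on a dense set converge uniformly on compact sets \citep[Theorem 10.8]{Roc}. Hence, given $M$ and $\eta$, there are a finite set of points and an $\eta'>0$ with the following property. A convex function within $\eta'$ of $\frac12|\bu|^2$ at those points is within $\eta$ of it on the ball $|\bu|\le M$.

Apply \eqref{eq:point} at these points in each coordinate subspace of dimension $2k$. There are at most $d^{2k}=e^{o(h_n)}$ such subspaces. With $\boldsymbol\xi:=\bG/h_n$, the union bound gives
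\begin{equation}\label{eq:quad}
\Lambda(\bu):=\frac{L(\bu)-L(0)}{h_n}=\sum_j\big(\tfrac12u_j^2-u_j\xi_j\big)+o_p(1),
\end{equation}
uniformly over $\|\bu\|_0\le2k$ and $|\bu|\le M$.

\emph{Step 3: comparison of supports.} The vector $\bG=\sum_i(\ind\{e_i>0\}-N/n)\bx_i$ has conditional law $\mathcal N(0,KI_d)$, and $\sqrt K/h_n\sim s_n\to0$. Let $J:=\operatorname{supp}\bc^*$. Then
\[
\max_{j\in J}|\xi_j|=o_p(1),\qquad\max_{j\notin J}|\xi_j|=\tau_n+o_p(1),\qquad\tau_n:=s_n\sqrt{2\log d}=O(1).
\]
For a large constant $M$, \eqref{eq:quad} is positive at all $2k$-sparse $\bu$ with $|\bu|=M$, with probability tending to one. By convexity along rays, every solution then has $|\bu|<M$.

Suppose $\tau_n\le b-\eta$. A feasible $\bc$ with support other than $J$ omits $q\ge1$ indices of $J$ and contains at most $q$ other indices. By \eqref{eq:quad},
\[
\Lambda(\bc-\bc^*)\ge\tfrac q2(b^2-\tau_n^2)-o_p(1),
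\]
uniformly in such $\bc$. Since $\Lambda(0)=0$, every solution has support $J$ with probability tending to one.

Suppose $\tau_n\ge b+\eta$. Delete the smallest nonzero entry of $\bc^*$, and set $c_j=\xi_j$ at the index $j\notin J$ with the largest $|\xi_j|$. This feasible point has $\Lambda=\frac12(b^2-\tau_n^2)+o_p(1)$. Every point of the ball that is supported in $J$ has $\Lambda\ge-o_p(1)$. So, with probability tending to one, no solution has support $J$.

Unconditionally, $\tau_n\Rightarrow\sqrt{2\lambda}\,\omega(S)$, and this limit has no atom at $b$. This proves the theorem for $\lambda<\infty$.

Finally, let $\lambda=\infty$. Keep only $d'$ regressors, including those in $J$, where $\log d'\sim\lambda'n^{2\rho}$ and $0<\lambda'<\infty$. A solution of the full problem with support $J$ also solves the smaller problem. The upper limit of the recovery probability is therefore at most $\P(2\lambda'\omega(S)^2<b^2)$. Let $\lambda'\to\infty$.
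\end{proof}

\section{Case Studies}\label{sec:case}

This section evaluates the theorems for two noise families. All values come from the formulas, and no simulation is involved.

\subsection{Boscovich's Estimator under Cauchy Noise}

Let $x=0$ and let the noise be standard Cauchy, so that $\gamma=1$ and $A_\pm=1/\pi$. Then $m_n$ is standard Cauchy, and the quantile level $F(m_n)$ of the fitted plane is uniform on $(0,1)$ for every $n$. Since $p(F^{-1}(\alpha))=\sin^2(\pi\alpha)/\pi$, Theorems~\ref{th:limit} and~\ref{th:fail} give
\[
\sqrt n\,\hat\bu_n\Rightarrow\frac{\pi\sqrt{U(1-U)}}{\sin^2(\pi U)}\,\bW,\qquad
\P(|\hat\bu_n|>\delta)\sim\frac{2\,\E|\bW|^{2/3}}{(\pi\delta)^{2/3}}\,n^{-1/3},
\]
where $U$ is uniform on $(0,1)$ and independent of $\bW$. The height of the plane never settles, while its slope converges at the parametric rate.

\subsection{Student Noise: OLS vs.\ Biased Mean Regression}

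Take $d=1$, $\bx_i=(-1)^i$, $n$ even, and Student noise with $\gamma$ degrees of freedom. The OLS slope error is then distributed as the sample mean of the noise. It has order $n^{1/\gamma-1}$ for $\gamma<2$. For $\gamma>1$ it exceeds a fixed $\delta$ with probability of order $n^{1-\gamma}$ \citep{DDS}. Table~\ref{tab} compares the two methods. Since $\kappa=(\gamma-1)+\gamma/(\gamma+2)$, BMR fails less often than OLS by a factor of order $n^{\gamma/(\gamma+2)}$ for every $\gamma>1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c||c|c|}
\hline
&\multicolumn{2}{c||}{Order of slope error}&\multicolumn{2}{c|}{Order of failure probability}\\
$\gamma$&OLS&BMR&OLS&BMR\\ \hline
$1/2$&$n$&$n^{3/4}$&$1$&$1$\\ \hline
$\sqrt3-1$&$n^{(\sqrt3-1)/2}$&$1$&$1$&$1$\\ \hline
$4/5$&$n^{1/4}$&$n^{-3/20}$&$1$&$n^{-3/35}$\\ \hline
$1$&$1$&$n^{-1/2}$&$1$&$n^{-1/3}$\\ \hline
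$3/2$&$n^{-1/3}$&$n^{-1/2}$&$n^{-1/2}$&$n^{-13/14}$\\ \hline
$3$&$n^{-1/2}$&$n^{-1/2}$&$n^{-2}$&$n^{-13/5}$\\ \hline
\end{tabular}
\caption{Typical slope error, and probability that the error exceeds a fixed $\delta$, under Student noise.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

Biased mean regression can identify the factors of a response that has no mean. For noise with power tails, we proved that (i) the slope is consistent exactly above the tail index $\sqrt3-1$; (ii) its failure probability has the exact order $n^{-\kappa}$ throughout that range; and (iii) for $\sqrt3-1<\gamma<1$, sparse recovery with Gaussian regressors has its transition where $\log d$ is of order $n^{2\rho}$. For irregular tails, condition \eqref{eq:region} gives the exact threshold, which rises from $\sqrt3-1$ toward $1$ as the lower bound on the density is weakened.

These results concern the slope and assume that the noise is independent of the regressors. Within that model, the empirical tail indices quoted in the Introduction fall on both sides of the threshold. An index of $0.85$ gives consistent coefficients, while an index between $0.6$ and $0.7$ makes them diverge as data accumulate.

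\end{document}
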